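# A SHORT PROOF OF FINITE TERMINATION FOR A MODIFIED NEWTON METHOD FOR NONLINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of a theorem of Mayne, Polak and Heunis: their modified Newton algorithm either solves a finite system of inequalities in finitely many iterations or generates a sequence without accumulation points. The hypotheses are theirs. The constraints are continuously differentiable, and the most active gradients are positively linearly independent wherever the largest constraint is nonnegative.

## 1. INTRODUCTION

Newton's method for the system

$$g^j(x)\le 0,\quad j=1,\ldots,m$$

may approach the feasible set without ever entering it. Mayne, Polak and Heunis [1] add a first order correction to the Newton step. They prove, under hypotheses H1 and H2 of §3, that every bounded run of the resulting algorithm ends at a feasible point [1, Theorem 3]. We give a simpler proof of that theorem.

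Other finitely convergent methods appear in [2], in [3, 4] for convex systems, and in [5], which gives a local result for nonsmooth problems. These papers treat different algorithms, and we know of no proof of the present theorem other than that of [1].

The issue can be seen in the example $g(x)=e^x-1$, $x>0$. The linearization predicts that the Newton step reduces $g$ by $g(x)$, which tends to zero at the boundary of the feasible set. A correction of length $\varepsilon$ raises the predicted reduction to $g(x)+\varepsilon e^x$, which exceeds $\varepsilon$. A locally uniform lower bound of this kind forces termination.

With several constraints there is no such formula, and obtaining the bound is the main task in [1]. It is done there by treating separately the two types of search direction and, for the Newton type, infeasible points and boundary points. The argument uses the continuity of two optimal value functions. It also needs the Newton step to tend to zero at the boundary, which an appendix deduces from a perturbation theorem for linear inequalities (see [6]).

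None of this is necessary. Either type of search direction minimizes a convex function, the predicted change in the largest constraint, over a ball at whose centre that function is nonpositive. One can move from the centre a fixed fraction $\lambda$ of the way towards any vector $h$ of the unit ball without leaving the ball of minimization. By convexity, the search direction achieves at least $\lambda$ times the reduction predicted for $h$. A single fixed $h$ then serves for a whole neighbourhood, and we never need to know how the subproblems or their solutions vary with $x$.

For balls centred at the origin, this use of convexity is familiar from trust region methods [7], and convexity of the linearized model is a standard tool in composite optimization [8, 9]. What is added here is its application to the ball centred at the Newton step. The remaining steps are classical. They are the estimate for Armijo's step length rule [10] and Polak's argument from locally uniform descent [11, Theorem 1.3.3]. Both are also used in [1], and both are written out below.

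The algorithm is recalled in §2 and the theorem is proved in §3. Three examples in §4 mark the limits of the result.

## 2. THE ALGORITHM

Let $g=(g^1,\ldots,g^m):\mathbb R^n\to\mathbb R^m$ have Jacobian $g_x$, with rows $g^j_x$. We write $\|\cdot\|$ for the maximum norm and for the matrix norm it induces, and $B(x,\rho)$ for the closed ball with centre $x$ and radius $\rho$. As in [1], let

$$\psi(x)\triangleq\max_j g^j(x),\qquad F\triangleq\{x\mid\psi(x)\le0\},\qquad I(x)\triangleq\{j\mid g^j(x)=\psi(x)\}. \tag{1}$$

The change in $\psi$ that the linearized constraints predict for a step $p$ is

$$\theta(x,p)\triangleq\max_j\{g^j(x)+g^j_x(x)p\}-\psi(x). \tag{2}$$

The function $\theta(x,\cdot)$ is convex, being a maximum of affine functions, and $\theta(x,0)=0$.

<u>Algorithm (Mayne, Polak and Heunis)</u>

Parameters: $\gamma,\beta\in(0,1)$, $\varepsilon>0$, $L>0$.

Data: $x_0\in\mathbb R^n$.

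Step 0: Put $i=0$.

Step 1: Stop if $x_i\in F$.

Step 2:

(a) If the system $g(x_i)+g_x(x_i)p\le0$ has a solution with $\|p\|\le L$, let $p^1$ be any solution of least norm (a Newton step), and let $p_i$ be any minimizer of $\theta(x_i,\cdot)$ over $B(p^1,\varepsilon)$.

(b) Otherwise, let $p_i$ be any minimizer of $\theta(x_i,\cdot)$ over $B(0,1)$.

Step 3: Let $\alpha_i$ be the largest $\alpha\in\{1,\beta,\beta^2,\ldots\}$ for which

$$\psi(x_i+\alpha p_i)-\psi(x_i)\le\gamma\alpha\,\theta(x_i,p_i). \tag{3}$$

Step 4: Put $x_{i+1}=x_i+\alpha_ip_i$, increase $i$ by one and return to Step 1. □

In the notation of [1], $\varepsilon$ is $\varepsilon_1$, and the direction $p_i$ is $p^1+p^2$ in case (a) and $p^3$ in case (b). The restrictions $\gamma<\frac12$ and $L\gg1$ made there will not be needed.

Let $P(x)$ be the set of directions that Step 2 can produce when $x_i=x$. It is nonempty, since each minimization is of a continuous function over a nonempty compact set. Define

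$$\lambda\triangleq\min\{1,\ \varepsilon/(L+1)\},\qquad R\triangleq\max\{1,\ L+\varepsilon\}. \tag{4}$$

Every $p\in P(x)$ satisfies $\|p\|\le R$.

## 3. CONVERGENCE ANALYSIS

The hypotheses are those of [1].

H1: $g$ is continuously differentiable on $\mathbb R^n$.

H2: Whenever $\psi(x)\ge0$, the gradients $\nabla g^j(x)$, $j\in I(x)$, are positively linearly independent; that is, their convex hull does not contain $0$. □

We begin with the comparison described in §1, which does not use H2.

<u>Proposition 1</u>

If $\psi(x)\ge0$, $p\in P(x)$ and $\|h\|\le1$, then

$$\theta(x,p)\le\lambda\,\theta(x,h). \tag{5}$$

<u>Proof</u>

The direction $p$ minimizes $\theta(x,\cdot)$ over a ball, whose centre we call $q$.

In case (a), $q=p^1$, so $\theta(x,q)\le-\psi(x)\le0$ and $\lambda\|h-q\|\le\lambda(1+L)\le\varepsilon$. In case (b), $q=0$, so $\theta(x,q)=0$ and $\lambda\|h-q\|\le1$.

In both cases the ball contains $q+\lambda(h-q)$, and convexity gives

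$$\theta(x,p)\le\theta\big(x,(1-\lambda)q+\lambda h\big)\le(1-\lambda)\theta(x,q)+\lambda\theta(x,h)\le\lambda\theta(x,h).\qquad\square$$

Next we turn the predicted reduction into an actual one.

<u>Proposition 2</u>

Assume H1 and H2, and let $\psi(x^*)\ge0$. There are $\rho,\delta>0$ such that, whenever $x_i\in B(x^*,\rho)$, $\psi(x_i)\ge0$ and $p_i\in P(x_i)$, the step length $\alpha_i$ exists and

$$\psi(x_i+\alpha_ip_i)\le\psi(x_i)-\delta. \tag{6}$$

<u>Proof</u>

We first find a vector $h$ by the usual argument for Gordan's theorem. Let $v$ be the point of least Euclidean norm in the convex hull of $\{\nabla g^j(x^*)\mid j\in I(x^*)\}$. By H2, $v\ne0$. By minimality, $g^j_x(x^*)v\ge v^Tv>0$ for $j\in I(x^*)$. For every other $j$ we have $g^j(x^*)<\psi(x^*)$. Hence $h\triangleq-tv$, with $t>0$ small enough, satisfies $\|h\|\le1$ and $\theta(x^*,h)<0$.

Put $\eta\triangleq-\frac12\lambda\theta(x^*,h)>0$. Since $\theta(\cdot,h)$ and $g_x$ are continuous, there is a $\rho>0$ such that

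$$\lambda\theta(x,h)\le-\eta\quad\text{and}\quad R\,\|g_x(y)-g_x(x)\|\le(1-\gamma)\eta\qquad\text{for all }x,y\in B(x^*,2\rho). \tag{7}$$

Fix $\alpha\in\{1,\beta,\beta^2,\ldots\}$ with $\alpha R\le\rho$, and put $\delta\triangleq\gamma\alpha\eta$.

Now let $x=x_i$ and $p=p_i$ be as in the statement. By (5) and (7), $\theta(x,p)\le-\eta$. The segment from $x$ to $x+\alpha p$ lies in $B(x^*,2\rho)$, so the mean value theorem and (7) give

$$g^j(x+\alpha p)\le g^j(x)+\alpha g^j_x(x)p+\alpha(1-\gamma)\eta,\qquad j=1,\ldots,m.$$

Take the maximum over $j$ and subtract $\psi(x)$. Since $\theta(x,\alpha p)\le\alpha\theta(x,p)$ by convexity, and $\eta\le-\theta(x,p)$, we obtain

$$\psi(x+\alpha p)-\psi(x)\le\alpha\theta(x,p)+\alpha(1-\gamma)\eta\le\gamma\alpha\,\theta(x,p). \tag{8}$$

Thus $\alpha$ passes the test (3), so $\alpha_i$ exists and $\alpha_i\ge\alpha$. By (3) applied to $\alpha_i$, the step reduces $\psi$ by at least $\gamma\alpha_i\eta\ge\delta$. □

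The theorem of Mayne, Polak and Heunis now follows.

<u>Theorem 1</u>

Assume H1 and H2. The algorithm is well defined. For any $x_0$ and any choices in Step 2, either it stops at a point of $F$ after finitely many iterations, or it generates an infinite sequence with no accumulation point. In particular, it stops at a point of $F$ if the iterates are bounded, as they are when $\{x\mid\psi(x)\le\psi(x_0)\}$ is bounded.

<u>Proof</u>

If $x_i\notin F$, Proposition 2 with $x^*=x_i$ shows that $x_{i+1}$ is defined and that $\psi(x_{i+1})<\psi(x_i)$.

Suppose the algorithm never stops, so that the numbers $\psi(x_i)$ are positive and decreasing. An accumulation point $x^*$ would satisfy $\psi(x^*)\ge0$. With $\rho$ and $\delta$ from Proposition 2, we would have $x_i\in B(x^*,\rho)$, and so $\psi(x_{i+1})\le\psi(x_i)-\delta$, for infinitely many $i$. This is impossible for a positive decreasing sequence.

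The last assertion holds because a bounded infinite sequence in $\mathbb R^n$ has an accumulation point, and because $\psi(x_i)\le\psi(x_0)$ for all $i$. □

The proof never uses the fact that $p^1$ has least norm, so it yields somewhat more.

<u>Corollary</u>

Assume H1 and H2. Theorem 1 remains true if Step 2 chooses between (a) and (b) by any rule, and if $p^1$ in (a) is any vector with $\|p^1\|\le L$ and $\theta(x_i,p^1)\le0$.

<u>Proof</u>

Step 2 enters the analysis only through Proposition 1 and the bound $\|p_i\|\le R$. These use only the two stated properties of $p^1$, and do not depend on how the case is chosen. □

## 4. EXAMPLES

These examples are not needed for the proof. Each has $m=1$ and $g_x(x_i)p_i<0$ at every infeasible iterate, so Step 3 is well defined.

<u>Example 1</u>

The correction cannot be omitted. Let $g(x)=e^x-1$, $x_0>0$ and $L\ge1$. Both hypotheses hold. If $\varepsilon$ were zero, the direction at $x>0$ would be $p=-(1-e^{-x})$, which lies in $(-x,0)$. The iterates would stay in $(0,x_0]$, forming a bounded sequence that never reaches $F$.

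<u>Example 2</u>

The second alternative of Theorem 1 can occur even when $F$ is nonempty. Let $g(u,w)=e^u-w^2$ and $x_0=(0,0)$. The gradient never vanishes, so both hypotheses hold. On the line $w=0$ the linearization does not involve the second component of the step, and Step 2 may take that component to be zero. The resulting run stays on this line, which does not meet $F$.

<u>Example 3</u>

It is not enough to assume H2 where $\psi(x)>0$. Let $g(x)=x^2$, for which H2 fails only at the single feasible point $0$. Take $L\ge1$, rational $\beta$ and $\varepsilon$, and $x_0=\sqrt2$. By (3), $|x_i|$ decreases. Hence case (a) always applies, with $p^1=-x_i/2$, and

$$x_{i+1}=(1-\alpha_i/2)\,x_i-\alpha_i\varepsilon\operatorname{sign}(x_i).$$

Every iterate is irrational, so this bounded sequence never reaches $0$.

## REFERENCES

1. D. Q. Mayne, E. Polak and A. J. Heunis, "Solving Nonlinear Inequalities in a Finite Number of Iterations", Memorandum UCB/ERL M79/12, University of California, Berkeley, 1979. A journal version appeared in J. Optim. Theory Appl., Vol. 33, pp. 207-221, 1981. All numbering and comparisons above refer to the memorandum.
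2. E. Polak and D. Q. Mayne, "On the Finite Solution of Nonlinear Inequalities", IEEE Trans. Automat. Control, Vol. AC-24, pp. 443-445, 1979.
3. M. Fukushima, "A Finitely Convergent Algorithm for Convex Inequalities", IEEE Trans. Automat. Control, Vol. 27, pp. 1126-1127, 1982.
4. H. H. Bauschke and T. T. Tung, "Finite Convergence of a Generalized Perceptron Algorithm", arXiv:2604.22265, 2026.
5. C. H. J. Pang, "Finitely Convergent Algorithm for Nonconvex Inequality Problems", arXiv:1405.7280, 2014.
6. J. W. Daniel, "On Perturbations in Systems of Linear Inequalities", SIAM J. Numer. Anal., Vol. 10, 1973.
7. Y. Yuan, "Conditions for Convergence of Trust Region Algorithms for Nonsmooth Optimization", Math. Programming, Vol. 31, pp. 220-228, 1985.
8. J. V. Burke, "Descent Methods for Composite Nondifferentiable Optimization Problems", Math. Programming, Vol. 33, pp. 260-279, 1985.
9. J. V. Burke and S.-P. Han, "A Gauss-Newton Approach to Solving Generalized Inequalities", Math. Oper. Res., Vol. 11, No. 4, 1986.
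10. L. Armijo, "Minimization of Functions Having Lipschitz Continuous First Partial Derivatives", Pacific J. Math., Vol. 16, pp. 1-3, 1966.
11. E. Polak, Computational Methods in Optimization, Academic Press, New York, 1971.
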